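# A SHORT PROOF OF THE STRONG GAUSSIAN APPROXIMATION OF PRODUCT-LIMIT AND QUANTILE PROCESSES UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of the strong Gaussian approximation of the cumulative hazard and product-limit processes for censored strongly mixing data, stated by Fakoor and Nakhaee Rad. It rests on one moment bound and one Lindeberg replacement, and quotes no invariance principle and no result on censored data. The rate obtained is a power of $n$, hence $O((\log n)^{-\lambda})$ for every $\lambda>0$, on intervals that increase to the whole range of the observations. An example shows that uniformity on the entire half-line, as originally printed, is false. The law of the iterated logarithm and the approximation of the quantile process follow.

## 1. Introduction and Preliminaries

In survival studies a lifetime is often known only to exceed some censoring time. Let $X_1,X_2,\ldots$ be nonnegative lifetimes with continuous distribution function $F$, and let $Y_1,Y_2,\ldots$ be nonnegative censoring times with continuous distribution function $G$. Dependence is allowed within each sequence. The data are

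$$Z_i=X_i\wedge Y_i\qquad\text{and}\qquad \delta_i=I(X_i\le Y_i).$$

Write $H$ for the distribution function of $Z_i$, and put

$$\overline H=1-H=(1-F)(1-G),\qquad F_*(t)=P(Z_1\le t,\ \delta_1=1).$$

The sample versions of these two functions are

$$\overline Y_n(t)=\frac1n\sum_{i=1}^n I(Z_i\ge t),\qquad \overline N_n(t)=\frac1n\sum_{i=1}^n I(Z_i\le t,\ \delta_i=1).$$

Since $dF_*=(1-G)\,dF$, the cumulative hazard $\Lambda=-\log(1-F)$ satisfies $\Lambda(t)=\int_0^t dF_*/\overline H$ whenever $\overline H(t)>0$. The Nelson–Aalen and product-limit (PL) estimators are

$$\widehat\Lambda_n(t)=\int_0^t\frac{d\overline N_n}{\overline Y_n},\qquad 1-\widehat F_n(t)=\prod_{s\le t}\bigl(1-[\widehat\Lambda_n(s)-\widehat\Lambda_n(s-)]\bigr).$$

Let $Q(p)=\inf\{t:F(t)\ge p\}$ and $Q_n(p)=\inf\{t:\widehat F_n(t)\ge p\}$, and let $f=F'$ where it exists. We study the processes

$$Z_{n1}=\sqrt n(\widehat\Lambda_n-\Lambda),\qquad Z_{n2}=\sqrt n(\widehat F_n-F),\qquad \rho_n(p)=\sqrt n f(Q(p))[Q(p)-Q_n(p)].$$

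For independent observations, the strong approximation of the PL-process is due to Burke et al. (1981, 1988). Under strong mixing, Cai (1998) represented the PL-estimator as an average plus a remainder, and Ould-Saïd and Sadki (2005) treated its quantiles. Fakoor and Nakhaee Rad (2008) stated Gaussian approximations of all three processes with rate $O((\log n)^{-\lambda})$ for some $\lambda>0$. Their argument takes its remainder estimates from the last two papers. Its Gaussian process comes from the invariance principle of Dhompongsa (1984), which refines that of Berkes and Philipp (1977).

The work closest to ours in method is Dedecker, Merlevède and Rio (2013); see also Merlevède and Rio (2012). They obtained a polynomial rate for the uncensored empirical process, under a dependence condition that permits slow decay. They couple each block conditionally on its past, using Kantorovich–Rubinstein duality and Lindeberg's method. They control oscillations by chaining together with maximal, exponential and Rosenthal inequalities. We borrow the pairing of duality with Lindeberg's method, and we do not claim that the statement of our Lemma 3 is new.

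Two other devices below are classical. One is the coding of $(Z_i,\delta_i)$ by a single uniform variable (see Burke et al., 1981; Einmahl and Koning, 1992). The other is the linearization of $\widehat\Lambda_n$, with a partition to bound the remainder (see Breslow and Crowley, 1974; Lo and Singh, 1986; Cai, 1998).

Our aim is a short proof that includes the construction of the Gaussian process. There are two simplifications.

* All blocks are coupled together, by ordinary duality for the norm $\sum_k|x_k|_\infty$. The normalized errors are then summable, and the triangle inequality gives the almost sure rate. No conditional coupling and no gaps between blocks are needed.
* One oscillation bound, proved by expanding a moment, serves for the coupling, the hazard remainder, tied observations and the quantiles. It replaces the chaining and maximal inequalities for dependent sums, as well as all the imported estimates for censored data.

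The dependence is measured as follows.

**Definition 1.** *The strong mixing coefficient of a sequence $\{X_i\}$ at lag $m\ge1$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\ge1$, $A\in\sigma(X_i:i\le k)$ and $B\in\sigma(X_i:i\ge k+m)$.*

**Assumptions.**

(1) $\{X_i\}$ is strictly stationary, with continuous marginal $F$ and mixing coefficients $\alpha_1(m)$.

(2) $\{Y_i\}$ is strictly stationary and independent of $\{X_i\}$, with continuous marginal $G$ and mixing coefficients $\alpha_2(m)$.

(3) $\alpha(m):=\max(\alpha_1(m),\alpha_2(m))=O(m^{-r})$ for every $r>0$.

Fakoor and Nakhaee Rad require $\alpha(m)=O(\exp(-\log^{1+\zeta}m))$ for some $\zeta>0$, which implies (3).

The results are stated in Section 2 and proved in Section 3.

## 2. Main Results

Put

$$\kappa=1/300,\qquad \tau_n=\sup\{t\ge0:\overline H(t)\ge n^{-\kappa}\}.$$

We have not tried to optimize $\kappa$. The first theorem approximates $Z_{n1}$ and $Z_{n2}$ by means of a single Gaussian process.

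**Theorem 1.** *Let Assumptions (1)–(3) hold. On an extension of the probability space there is a mean zero Gaussian process $\{B(t,v):t,v\ge0\}$ such that*

$$\sup_{0\le t\le\tau_n}|Z_{n1}(t)-B(t,n)|=O(n^{-\kappa})\quad a.s.,\tag{2.1}$$

$$\sup_{0\le t\le\tau_n}|Z_{n2}(t)-(1-F(t))B(t,n)|=O(n^{-\kappa})\quad a.s.\tag{2.2}$$

*In particular, on every interval $[0,\tau]$ with $H(\tau)<1$, both errors are almost surely $O((\log n)^{-\lambda})$ for every $\lambda>0$.*

**Remark 1.** Fakoor and Nakhaee Rad (2008) print the suprema over all $t\ge0$. In that form both assertions are false, even if $t$ is kept below the largest observation.

To see this, take all variables independent, with $F(t)=1-e^{-t}$ and $1-G(t)=(1-t)^3$ on $[0,1]$. Let $s_n=1-2n^{-1/3}$ and $t_n=1-n^{-1/3}$. Then $n\overline H(s_n)\to8/e$ and $n\overline H(t_n)\to1/e$. So, with probability bounded away from zero, no observation falls in $(s_n,t_n]$ and some observation exceeds $t_n$. On this event the increments of $Z_{n1}$ and $Z_{n2}$ over $(s_n,t_n]$ equal nonrandom numbers of exact order $n^{1/6}$. But a centered normal variable, whatever its variance, lies within distance $1$ of a number $c$ with probability $O(1/|c|)$. Thus no centered Gaussian process approximates either process uniformly, even in probability.

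Some restriction of the range is therefore necessary. The same applies to the next two results, since in this example the data carry no information on $F$ beyond $t=1$.

**Remark 2.** Our $B$, defined in (3.8), differs from the process (3.1) of that paper. There the term $\sqrt n\int_0^t d(\overline N_n-F_*)/\overline H$ is treated as a remainder. It has to be retained, since for independent data its variance does not depend on $n$.

**Corollary 1.** *If Assumptions (1)–(3) hold and $H(\tau)<1$, then*

$$\sup_{0\le t\le\tau}\Bigl(|\widehat\Lambda_n(t)-\Lambda(t)|+|\widehat F_n(t)-F(t)|\Bigr)=O\Bigl(\sqrt{n^{-1}\log\log n}\Bigr)\quad a.s.$$

The same process $B$ also approximates the PL-quantile process.

**Theorem 2.** *Let Assumptions (1)–(3) hold, and let $0<p_0\le p_1<1$ with $G(Q(p_1))<1$. Suppose that, on a neighbourhood of $[Q(p_0),Q(p_1)]$, $F$ is twice continuously differentiable and $f$ is bounded away from zero. Then*

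$$\sup_{p_0\le p\le p_1}|\rho_n(p)-(1-p)B(Q(p),n)|=O(n^{-\kappa})\quad a.s.\tag{2.3}$$

## 3. Proofs

We write $\|\cdot\|_r$ for the $L^r$ norm and $|\cdot|_\infty$ for the supremum norm of a vector or a function. For a function $x$ on $[0,1]$, let $\omega(x,h)=\sup_{|u-v|\le h}|x(u)-x(v)|$. Constants $C$ may change from line to line. We use four textbook facts.

(A) If $\varphi,\psi$ are bounded by $1$ and are measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, then $|\mathrm{Cov}(\varphi,\psi)|\le4\alpha$ (Ibragimov, 1962).

(B) A centered Gaussian process on a compact rectangle that is $\gamma$-Hölder in $L^2$ has a continuous version. Its Hölder constant of any order less than $\gamma$ has all moments (Kolmogorov's criterion; Revuz and Yor, 1999, Theorem I.2.1).

(C) For two laws with finite means on a finite-dimensional normed space, the minimum of $E\|V-W\|$ over couplings equals the supremum of $E\psi(V)-E\psi(W)$ over $1$-Lipschitz $\psi$ (Kantorovich–Rubinstein; Dudley, 2002, Section 11.8).

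(D) For random elements of Polish spaces, if $V\overset{d}{=}V'$ and $W'$ is defined together with $V'$, then an extension of the space of $V$ carries $W$ with $(V,W)\overset{d}{=}(V',W')$ (Kallenberg, 2002, Theorem 6.10).

We first reduce the data to one uniform sequence. Put $a=F_*$ and $b=F_*+\overline H$, so that $1-b(t)=P(Z_1\le t,\delta_1=0)$. Both functions are continuous, $a$ increases from $0$ to $\pi=P(\delta_1=1)$, and $b$ decreases from $1$ to $\pi$. Define

$$U_i=\delta_i\,a(Z_i)+(1-\delta_i)\,b(Z_i),\qquad g_i(u)=I(U_i\le u)-u,\qquad S_n=\sum_{i=1}^n g_i .$$

The variable $U_i$ is uniform on $[0,\pi]$ given $\delta_i=1$, and on $[\pi,1]$ given $\delta_i=0$. Hence it is uniform on $[0,1]$. In each of the inclusions

$$\{Z_i\le t,\delta_i=1\}\subset\{U_i\le a(t)\},\qquad \{Z_i\ge t\}\subset\{a(t)\le U_i\le b(t)\},$$

the two events have equal probability. So almost surely, for rational $t$ and then for all $t$ by one-sided continuity,

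$$A_n:=\overline N_n-F_*=\frac{S_n(a)}n,\qquad D_n:=\overline Y_n-\overline H=\frac{S_n(b)-S_n(a-)}n.\tag{3.1}$$

Set $\alpha(0)=1$. If $\varphi$ is a function of $(U_i)_{i\le k}$ and $\psi$ is a function of $(U_i)_{i\ge k+m}$, both bounded by $1$, then

$$|\mathrm{Cov}(\varphi,\psi)|\le8\alpha(m).\tag{3.2}$$

Indeed, with $Y=(Y_i)$, the covariance equals $E\,\mathrm{Cov}(\varphi,\psi\mid Y)+\mathrm{Cov}(E[\varphi|Y],E[\psi|Y])$. By the independence of the two sequences, (A) applies to each term.

It follows that $n^{-1}ES_n(u)S_n(v)$ converges to the covariance function

$$\Gamma(u,v)=Eg_1(u)g_1(v)+\sum_{i\ge2}\bigl[Eg_1(u)g_i(v)+Eg_1(v)g_i(u)\bigr].$$

Let $\{K_s(u):s\ge0,\ 0\le u\le1\}$ be a Kiefer process, that is, a centered Gaussian process with $EK_s(u)K_t(v)=(s\wedge t)\Gamma(u,v)$. For $0<\varepsilon<1$,

$$E(K_1(u)-K_1(v))^2\le2\sum_{m\ge0}\min\bigl(|u-v|,8\alpha(m)\bigr)\le C|u-v|^{1-\varepsilon}.\tag{3.3}$$

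By (B) we may take $K$ continuous. Both $S_n$ and $K_n$ vanish at $0$, so their supremum norms are at most $\omega(\cdot,1)$.

The proof of Theorem 1 uses three lemmas. The first is the oscillation bound.

**Lemma 1.** *For all $r\ge1$ and $\varepsilon>0$ there is a constant $C$ such that*

$$\|\omega(S_n,h)\|_r+\|\omega(K_n,h)\|_r\le Cn^{\varepsilon}\sqrt{nh}\qquad(n\ge1,\ 1/n\le h\le1).$$

**Proof.** Since $K_n\overset d=\sqrt nK_1$ and $h^{-\varepsilon}\le n^\varepsilon$, the bound for $K_n$ follows from (3.3) and (B).

For $S_n$ we may assume that $r$ is even and $r\ge1/\varepsilon$. Fix an interval $J\subset[0,1]$ of length $|J|\le3h$, and let $\eta_i=I(U_i\in J)-|J|$. Split $\{1,\ldots,n\}$ into residue classes modulo $q=\lceil n^\varepsilon\rceil$, and expand the $r$th moment of the sum of the $\eta_i$ over one class.

Distinct indices in a class are at least $q$ apart. By (3.2), treating the $\eta_i$ as independent therefore changes this moment by at most $8rn^r\alpha(q)\le C$. Under independence, a monomial with $j$ distinct indices has mean zero unless every index is repeated. In that case $j\le r/2$, and the mean is at most $(3h)^j$ in absolute value. So the moment is at most $C+C\sum_{j\le r/2}(nh)^j\le C(nh)^{r/2}$. Adding the $q$ classes gives

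$$\Bigl\|\sum_{i\le n}\eta_i\Bigr\|_r\le Cn^\varepsilon\sqrt{nh}.$$

Taking the maximum over all such half-open $J$ with endpoints in $\{0,1/n,\ldots,1\}$ costs a factor $(n+1)^{2/r}\le Cn^{2\varepsilon}$. Any $(u,v]$ of length at most $h$ lies between two of these intervals whose lengths differ by at most $2/n$, the inner one possibly empty. Thus $\omega(S_n,h)$ exceeds the maximum by at most $2$. Since $\varepsilon$ is arbitrary, the lemma follows. $\square$

As $r$ is arbitrary, Markov's inequality and the Borel–Cantelli lemma give, for every $\varepsilon>0$ and every nonrandom sequence $h_n\in[1/n,1]$,

$$\omega(S_n,h_n)=O\bigl(n^\varepsilon\sqrt{nh_n}\bigr),\qquad |S_n|_\infty=O(n^{1/2+\varepsilon})\quad a.s.\tag{3.4}$$

The second lemma says that the past hardly affects the first two moments of an increment.

**Lemma 2.** *Let $T=S_{s+l}-S_s$, and let $\varphi$ be a function of $U_1,\ldots,U_s$ with $|\varphi|\le1$. Then, uniformly in $s,l,\varphi,u,v$,*

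$$|E\varphi T(u)|\le C,\qquad \bigl|E\varphi\,[T(u)T(v)-l\Gamma(u,v)]\bigr|\le C.$$

**Proof.** By (3.2), the first quantity is at most $8\sum_i\alpha(i)$. For $1\le i\le j$, applying (3.2) at the larger of the gaps $i$ and $j-i$ gives

$$\bigl|\mathrm{Cov}\bigl(\varphi,\ g_{s+i}(u)g_{s+j}(v)\bigr)\bigr|\le16\,\alpha(\lceil j/2\rceil).$$

Hence $|\mathrm{Cov}(\varphi,T(u)T(v))|\le32\sum_j j\,\alpha(\lceil j/2\rceil)$. Finally, $|ET(u)T(v)-l\Gamma(u,v)|\le16\sum_m m\,\alpha(m)$ by stationarity. $\square$

The third lemma constructs the coupling.

**Lemma 3.** *The process $K$ can be defined on an extension of the probability space so that*

$$|S_n-K_n|_\infty=O(n^{1/2-2\kappa})\quad a.s.$$

**Proof.** Let $n_k=\sum_{j\le k}j^{70}$, and consider the normalized block increments

$$\Delta_kS=k^{-35}(S_{n_k}-S_{n_{k-1}}),\qquad \Delta_kK=k^{-35}(K_{n_k}-K_{n_{k-1}}).$$

Let $V_k,W_k\in\mathbb R^{k^3}$ be their respective values at the grid points $j/k^3$, $1\le j\le k^3$.

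*Step 1: comparison.* We claim that, with $C$ independent of $N$ and $\psi$,

$$|E\psi(V_1,\ldots,V_N)-E\psi(W_1,\ldots,W_N)|\le C\tag{3.5}$$

whenever $\psi$ is $1$-Lipschitz for the norm $\sum_{k\le N}|x_k|_\infty$.

Put $\tilde\psi(x)=E\psi\bigl((x_k+k^{-2}\gamma_k)_{k\le N}\bigr)$, where the $\gamma_k\in\mathbb R^{k^3}$ are independent standard normal vectors. Since $E|\gamma_k|_\infty^4\le3k^3$,

$$|\tilde\psi-\psi|\le\sum_k k^{-2}(3k^3)^{1/4}\le C.$$

So it suffices to prove (3.5) for $\tilde\psi$. Its partial derivatives of orders $1,2,3$ in the coordinates of $x_k$ are bounded by $1$, $Ck^2$, $Ck^4$ respectively. To see this, put one derivative on $\psi$ and the others on the normal density.

For this step take $K$ independent of the data. Cut the $k$th block into $k^{30}$ consecutive pieces of length $l=k^{40}$. Replace the increments of $S$ by those of $K$, one piece at a time, starting at the end of block $N$ and moving backwards.

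Consider the replacement of a piece $(s,s+l]$ of block $k$. Let $T,T'$ be the increments of $S,K$ over it, read at the grid points. The argument of $\tilde\psi$ changes from $R+k^{-35}T$ to $R+k^{-35}T'$, where the additions are made in the $k$th component. Here $R$ depends only on $U_1,\ldots,U_s$ and on the increments of $K$ after time $s+l$. The vector $T'$ is centered, has covariance $l\Gamma$, and is independent of $R$. By Taylor's formula, the two expectations differ by

$$k^{-35}\sum_uE\bigl[\partial_u\tilde\psi(R)\,T(u)\bigr]+\frac{k^{-70}}2\sum_{u,v}E\bigl[\partial_u\partial_v\tilde\psi(R)\,\{T(u)T(v)-l\Gamma(u,v)\}\bigr]$$

plus a remainder of size at most $Ck^{-105}k^9k^4\,E(|T|_\infty^3+|T'|_\infty^3)$. The sums run over the $k^3$ grid points.

Apply Lemma 2 to both sums with $K$ held fixed. Lemma 1 bounds the third moments by $Ck^{60.5}$. One replacement therefore costs at most

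$$C\bigl(k^{-35+3}+k^{-70+6+2}+k^{-105+13+60.5}\bigr)\le Ck^{-31.5}.$$

Block $k$ costs at most $Ck^{-3/2}$ in all. This is summable, which proves (3.5).

*Step 2: coupling.* By (3.5) and (C), for each $N$ there is a coupling with $E\sum_{k\le N}|V_k-W_k|_\infty\le C$. Extend these finite sequences by zeros. Their joint laws are tight in the product topology, because each coordinate is tight. A weak limit point couples the two infinite sequences and keeps the bound for every finite partial sum. Hence

$$E\sum_{k\ge1}|V_k-W_k|_\infty\le C.\tag{3.6}$$

By (D), we can attach such a sequence $(W_k)$ to the original data. By (D) again, we can attach a process $K$ whose normalized grid increments are these $W_k$.

*Step 3: interpolation.* We have

$$|\Delta_kS-\Delta_kK|_\infty\le|V_k-W_k|_\infty+\omega(\Delta_kS,k^{-3})+\omega(\Delta_kK,k^{-3}).$$

By stationarity and Lemma 1, the last two terms have mean $O(k^{-5/4})$. With (3.6), this shows that $\sum_k|\Delta_kS-\Delta_kK|_\infty<\infty$ a.s. Therefore

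$$|S_{n_k}-K_{n_k}|_\infty\le k^{35}\sum_{j\le k}|\Delta_jS-\Delta_jK|_\infty=O(n_k^{35/71})\quad a.s.$$

If $n_k\le n<n_{k+1}$, then $n-n_k\le Cn^{70/71}$. Lemma 1 with $h=1$ and the Borel–Cantelli lemma give, as in (3.4),

$$|S_n-S_{n_k}|_\infty+|K_n-K_{n_k}|_\infty=O(n^{35/71+\varepsilon})\quad a.s.$$

It remains to note that $35/71=1/2-1/142<1/2-2\kappa$. $\square$

**Proof of Theorem 1.** For a bounded Borel function $x$ on $[0,1]$ and for $\overline H(t)>0$, define

$$Lx(t)=\frac{x(a(t))}{\overline H(t)}-\int_0^t\frac{x(a)}{\overline H^2}\,dH-\int_0^t\frac{x(b)-x(a)}{\overline H^2}\,dF_* .$$

Since $dF_*\le dH$ and $d(1/\overline H)=dH/\overline H^2$,

$$|Lx(t)|\le4|x|_\infty/\overline H(t).\tag{3.7}$$

With $K$ from Lemma 3, set

$$B(t,v)=v^{-1/2}LK_v(t),\tag{3.8}$$

and $B(t,v)=0$ if $v=0$ or $\overline H(t)=0$. By linearity, $B$ is a mean zero Gaussian process.

All estimates in the rest of this proof hold almost surely and uniformly on $[0,\tau_n]$. Lemma 3 and (3.7) give $n^{-1/2}LS_n-B(\cdot,n)=O(n^{-\kappa})$. So it suffices to show that

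$$Z_{n1}=n^{-1/2}LS_n+O(n^{-1/6}),\qquad Z_{n2}=(1-F)Z_{n1}+O(n^{-1/6}).\tag{3.9}$$

By (3.1) and (3.4) with $\varepsilon=\kappa$,

$$D_n=O(n^{-1/2+\kappa}),\qquad \omega_n:=n^{-1}\omega(S_n,n^{-1/2})=O(n^{-3/4+\kappa}).$$

In particular $\overline Y_n\ge n^{-\kappa}/2$ for large $n$. Hence

$$e_n:=\frac1{\overline Y_n}-\frac1{\overline H}=-\frac{D_n}{\overline Y_n\overline H}=O(n^{-1/2+3\kappa}).$$

As a difference of two monotone functions of size $O(n^\kappa)$, $e_n$ has total variation $O(n^\kappa)$ on $[0,\tau_n]$. Direct substitution gives

$$\widehat\Lambda_n(t)-\Lambda(t)=\Bigl[\int_0^t\frac{dA_n}{\overline H}-\int_0^t\frac{D_n}{\overline H^2}\,dF_*\Bigr]+\int_0^te_n\,dA_n-\int_0^t\frac{e_nD_n}{\overline H}\,dF_* .$$

The bracket equals $n^{-1}LS_n(t)$, by (3.1) and integration by parts. The left limit in (3.1) does not matter here, because $a$ takes the values $U_1,\ldots,U_n$ only on an $F_*$-null set. The last integral is $O(n^{-1+5\kappa})$.

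For the remaining integral, cut $(0,t]$ into at most $\lceil\sqrt n\rceil$ intervals of $F_*$-measure at most $n^{-1/2}$. On such an interval $(s,s']$ we have $|A_n-A_n(s)|\le\omega_n$. Integration by parts then gives

$$\Bigl|\int_{(s,s']}e_n\,dA_n\Bigr|\le\omega_n\bigl(|e_n(s')|+\mathrm{TV}_{[s,s']}(e_n)\bigr),$$

where TV denotes total variation. The sum over the intervals is $O(\omega_nn^{3\kappa})=O(n^{-2/3})$. This proves the first part of (3.9).

Next, let $y_j\in[0,1]$ be the jumps of $\widehat\Lambda_n$ in $[0,t]$. The jumps of $\overline N_n$ are those of $A_n$, so they are at most $\omega_n$, even when observations are tied. Thus $y_j\le2n^\kappa\omega_n$ and $\sum_jy_j\le2n^\kappa$. Consequently

$$\bigl|1-\widehat F_n(t)-e^{-\widehat\Lambda_n(t)}\bigr|=\Bigl|\prod_j(1-y_j)-\prod_je^{-y_j}\Bigr|\le\sum_jy_j^2=O(n^{-2/3}).$$

Also $\widehat\Lambda_n-\Lambda=O(n^{-1/2+2\kappa})$, by (3.4), (3.7) and the first part of (3.9). Since $e^{-\Lambda}=1-F$, Taylor's formula yields

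$$\widehat F_n-F=e^{-\Lambda}-e^{-\widehat\Lambda_n}+O(n^{-2/3})=(1-F)(\widehat\Lambda_n-\Lambda)+O(n^{-2/3}).$$

This is the second part of (3.9). $\square$

**Proof of Corollary 1.** The $K_n$ are partial sums of independent symmetric Gaussian elements of $C[0,1]$. We use Lévy's inequality and Fernique's theorem, which gives $E\exp(c|K_1|_\infty^2)<\infty$ for some $c>0$ (Ledoux and Talagrand, 1991, Chapters 2 and 3). They show that

$$P\Bigl(\max_{n\le2^j}|K_n|_\infty>M\sqrt{2^j\log j}\Bigr)\le2P\bigl(|K_1|_\infty>M\sqrt{\log j}\bigr)\le Cj^{-cM^2}.$$

For large $M$ this is summable, so $|K_n|_\infty=O(\sqrt{n\log\log n})$ a.s. Now apply (3.7), (3.8) and Theorem 1. $\square$

**Proof of Theorem 2.** Choose a compact interval $J$, containing $[Q(p_0),Q(p_1)]$ in its interior, on which $\overline H>0$ and the conditions on $F$ hold. The estimates below are almost sure and uniform in $s$, $t$ and $p$.

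Let $s<t$ lie in $J$, with $t-s\le n^{-2/5}$. Then $a(t)-a(s)\le F(t)-F(s)\le h_n:=Cn^{-2/5}$. The definition of $L$ gives

$$Lx(t)-Lx(s)=\frac{x(a(t))-x(a(s))}{\overline H(t)}-\int_s^t\frac{x(a)-x(a(s))}{\overline H^2}\,dH-\int_s^t\frac{x(b)-x(a)}{\overline H^2}\,dF_*,$$

which is at most $C(\omega(x,h_n)+h_n|x|_\infty)$ in absolute value. Taking $x=S_n$ and using (3.4), (3.7) and (3.9), we get

$$Z_{n2}(t)-Z_{n2}(s)=O(n^{-1/6}),\qquad Z_{n2}(t)=O(n^\kappa).\tag{3.10}$$

For $p_0\le p\le p_1$ put

$$t_\pm=Q(p)+\frac{-Z_{n2}(Q(p))\pm n^{-1/7}}{\sqrt n\,f(Q(p))}.$$

Then $t_\pm-Q(p)=O(n^{-1/2+\kappa})$. By Taylor's formula and (3.10),

$$\sqrt n\,(\widehat F_n(t_\pm)-p)=\sqrt n\,(F(t_\pm)-p)+Z_{n2}(t_\pm)=\pm n^{-1/7}+O(n^{-1/6}).$$

For large $n$ we thus have $\widehat F_n(t_-)<p<\widehat F_n(t_+)$, and so $t_-\le Q_n(p)\le t_+$. This says that $|\rho_n(p)-Z_{n2}(Q(p))|\le n^{-1/7}$. Since $F(Q(p))=p$, (2.3) follows from (2.2). $\square$

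## References

[1] Berkes, I. and Philipp, W. (1977). An almost sure invariance principle for the empirical distribution function of mixing random variables. *Z. Wahrsch. Verw. Gebiete* **41**, 115–137.

[2] Breslow, N. and Crowley, J. (1974). A large sample study of the life table and product limit estimates under random censorship. *Ann. Statist.* **2**, 437–453.

[3] Burke, M. D., Csörgő, S. and Horváth, L. (1981). Strong approximations of some biometric estimates under random censorship. *Z. Wahrsch. Verw. Gebiete* **56**, 87–112.

[4] Burke, M. D., Csörgő, S. and Horváth, L. (1988). A correction to and improvement of "Strong approximations of some biometric estimates under random censorship". *Probab. Theory Related Fields* **79**, 51–57.

[5] Cai, Z. (1998). Asymptotic properties of Kaplan–Meier estimator for censored dependent data. *Statist. Probab. Lett.* **37**, 381–389.

[6] Dedecker, J., Merlevède, F. and Rio, E. (2013). Strong approximation results for the empirical process of stationary sequences. *Ann. Probab.* **41**, 3658–3696.

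[7] Dhompongsa, S. (1984). A note on the almost sure approximation of the empirical process of weakly dependent random vectors. *Yokohama Math. J.* **32**, 113–121.

[8] Dudley, R. M. (2002). *Real Analysis and Probability.* Cambridge University Press.

[9] Einmahl, J. H. J. and Koning, A. J. (1992). Limit theorems for a general weighted process under random censoring. *Canad. J. Statist.* **20**, 77–89.

[10] Fakoor, V. and Nakhaee Rad, N. (2008). Strong Gaussian approximations of product-limit and quantile processes for strong mixing and censored data. arXiv:0812.3038.

[11] Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7**, 349–382.

[12] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

[13] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

[14] Lo, S.-H. and Singh, K. (1986). The product-limit estimator and the bootstrap: some asymptotic representations. *Probab. Theory Related Fields* **71**, 455–465.

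[15] Merlevède, F. and Rio, E. (2012). Strong approximation of partial sums under dependence conditions with application to dynamical systems. *Stochastic Process. Appl.* **122**, 386–417.

[16] Ould-Saïd, E. and Sadki, O. (2005). Strong approximation of quantile function for strong mixing and censored processes. *Comm. Statist. Theory Methods* **34**, 1449–1459.

[17] Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.
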